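# Exact Bayesian Causal Discovery of Extended Factor Graphs from Limited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian causal discovery is valued for its edge probabilities, but its guarantees describe large-sample limits in which statistical uncertainty has disappeared. We study extended factor graphs when the number of samples is proportional to the number of nodes, so that uncertainty persists. The factors are latent and noisy, their mechanisms may be nonlinear, and intervention targets may be unknown. We prove an exact asymptotic formula for the information that the data carry about the weighted graph. Under a checkable nondegeneracy condition, we determine the limiting posterior probability of every edge, and hence the optimal structural Hamming distance. We give a message-passing algorithm that runs in time linear in the size of the data. It recovers these posterior probabilities once the ratio of samples to nodes exceeds a constant. Finally, we prove that maximizing the evidence lower bound over node-wise independent distributions gives the wrong marginals, even for linear mechanisms.

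**Keywords:** causal discovery, factor graph, posterior calibration, approximate message passing

## 1 Introduction

A perturbation screen measures thousands of genes in a number of cells that is often of the same order. Such data leave many regulatory edges undecided. The useful output is then a probability for each edge.

Gu et al. (2026) proposed ABCDEFG for this task. It represents genes and interventions by an extended factor graph, samples graphs that are acyclic by construction, and maximizes an evidence lower bound (ELBO). Their theory concerns the mode of the fitted distribution at the population level. Calibration is assessed by simulation, and the effect of sample size is left open. This raises three questions. What is the posterior when data are limited? Can it be computed at scale? Does the ELBO find it?

We answer all three for a model built on their graph prior. Acyclicity usually couples all the edges of a graph. In their construction it becomes a separate constraint on each node once the factors are ordered. The prior is therefore a product over nodes, which makes an exact high-dimensional analysis possible.

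**Contributions.** (1) We compute the limiting mutual information at every sample-to-node ratio. (2) We determine the limiting posterior and the optimal error for node–factor edges, node–node edges and intervention targets. (3) We give a linear-time algorithm that is always asymptotically calibrated, and is asymptotically exact above a constant ratio. (4) We prove that the mean-field ELBO has a nonvanishing error, and identify its cause.

**Related Work.** Lopez et al. (2022) introduced factor DAGs. Identifiability of these and related models is studied by Squires et al. (2022), Saulus et al. (2026) and Gu et al. (2026). Cao et al. (2019) and Lungu et al. (2025) prove that DAG posteriors concentrate on the truth. To our knowledge, no earlier result determines or efficiently computes the posterior of a growing causal graph with unknown node order in a regime where it stays diffuse.

Our methods come from high-dimensional inference. Reimann and Van den Broeck (1996) treated one hidden direction by the replica heuristic. Rigorous formulas exist for low-rank matrices (Lelarge and Miolane, 2019) and regression models (Barbier et al., 2019; Aubin et al., 2018). Reduction to a low-dimensional channel is the decoupling principle of Guo and Verdú (2005). We add samples one at a time, as Reeves and Pfister (2019) do, and use a covariance bound from stochastic localization (El Alaoui and Montanari, 2022).

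Causal edges make our potential non-convex (Section 3), so we follow the Hamilton–Jacobi approach of Chen et al. (2022). Their selection principle requires joint convexity, which we do not have. We replace it with a Gronwall argument along characteristics, close to that of Issa (2024), but without his assumption that a smooth solution exists. Our algorithm adapts generalized approximate message passing (Rangan, 2011). Failures of mean-field inference in other models were found by Ghorbani et al. (2019) and Celentano et al. (2023).

## 2 Methods

### 2.1 Definitions

A factor DAG (f-DAG) is a bipartite DAG on $n$ observed nodes and $m$ latent factors. An extended f-DAG adds intervention vertices that point to factors. The half-square graph has an edge $i\to i'$ when $i\to j\to i'$ for some factor $j$.

We put $d=2m$. The symbols $\cdot$ and $|\cdot|$ denote the Euclidean or Frobenius inner product and norm. Symmetric matrices carry the semidefinite order $\preceq$ and the inner product $r\bullet q=\frac12\operatorname{tr}(rq)$. Gradients in a symmetric matrix are taken with respect to $\bullet$.

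### 2.2 Probabilistic Modeling of Extended f-DAGs

**Graph prior.** Number the factors in causal order. Node $i$ has weights $\theta_i=(u_i,v_i)\in\mathbb R^m\times\mathbb R^m$. The edge $i\to j$ is present when $u_{ij}\ne0$, and $j\to i$ is present when $v_{ij}\neq0$.

The $\theta_i$ are i.i.d. from a compactly supported law $\pi$. Each point of its support has a slot $\tau\in\{0,\dots,m\}$ such that $u_j=0$ for $j\le\tau$ and $v_j=0$ for $j>\tau$. This is the construction of Gu et al. (2026), with weights attached and with arbitrary dependence among the edges of one node. We assume $\rho=\mathbb E\,\theta\theta^\top\succ0$. Its block $\rho_{uv}=\mathbb E\,uv^\top$ is strictly lower triangular. The matrices $\Theta$ and $V$ have rows $\theta_i$ and $v_i$.

**Experiments.** There are $N$ experiments. Experiment $\mu$ has hidden targets $W_\mu\in\{0,1\}^m$ and an observed label $C_\mu$ in a finite set. These pairs are i.i.d. and independent of $\Theta$. Targets are known if $C=W$ and wholly unknown if $C$ is constant. Each experiment yields $k$ independent cells from

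$$
X_i=\frac{v_i\cdot Z}{\sqrt n}+\varepsilon_i,\qquad
Z_j=h_{j,W_j}\Big(\frac1{\sqrt n}\sum_iu_{ij}X_i\Big)+\sigma_{j,W_j}\eta_j. \tag{1}
$$

The noises $\varepsilon,\eta$ are independent standard Gaussian vectors, and $\sigma_{j,w}\ge0$. Each $h_{j,w}$ is smooth, and each of its derivatives of positive order is bounded. This allows affine maps, tanh networks, and hard or soft interventions. The scaling keeps the input of a factor, and its total effect on its children, of order one.

The data $\mathcal D$ consist of the labels and the matrix $\mathbf X\in\mathbb R^{Nk\times n}$, whose blocks are $x_\mu\in\mathbb R^{k\times n}$. The priors, the mechanisms, $m$ and $k$ are fixed and known. We let $n\to\infty$ with $N/n\to\alpha\in(0,\infty)$.

### 2.3 Two Low-Dimensional Channels

For $s=(a,b)\in\mathbb R^m\times\mathbb R^m$ and $\Gamma\succeq0$, let

$$
\ell_w(s;\Gamma)=\mathbb E_\eta\exp\big(b\cdot z-\tfrac12z\cdot\Gamma z\big),\qquad z_j=h_{j,w_j}(a_j)+\sigma_{j,w_j}\eta_j .
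$$

For $s\in\mathbb R^{k\times d}$ with rows $s_l$, let
$$L_c(s;\Gamma)=\sum_w\mathbb P(W=w\mid C=c)\prod_{l\le k}\ell_w(s_l;\Gamma).$$
We omit $\Gamma$ when it equals $\rho_{vv}$.

**Definition 1 (Node channel).** For $r\succeq0$, draw $\theta\sim\pi$ and observe $y=r\theta+r^{1/2}\xi$, with $\xi$ standard Gaussian. The posterior is
$$\pi_{r,y}(d\theta)\propto e^{y\cdot\theta-\theta\cdot r\theta/2}\,\pi(d\theta).$$
Let $\psi(r)$ be the expected logarithm of its normalizing constant, let $\hat\theta_r(y)$ be its mean, and let $Q(r)=\mathbb E\,\hat\theta_r\hat\theta_r^\top$.

**Definition 2 (Experiment channel).** Let $\mathcal Q=\{q:0\preceq q\preceq\rho\}$. Draw $(W,C)$, and then $k$ independent rows of $S\in\mathbb R^{k\times d}$ from the triangular system

$$
S_l=\zeta+\rho\,(0,Z),\qquad Z_j=h_{j,W_j}(S_{lj})+\sigma_{j,W_j}\eta_j,\qquad \zeta\sim N(0,\rho). \tag{2}
$$

For $q\in\mathcal Q$, observe $C$ and the rows $\omega_l=q\rho^{-1}S_l+N(0,q-q\rho^{-1}q)$. Write $\mathbb E_q$ for expectation in this channel. Define $L_{c,q}(\omega)=\mathbb E L_c(\omega+\omega')$, where $\omega'$ has i.i.d. $N(0,\rho-q)$ rows, and put

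$$
g_{c,q}=\nabla\log L_{c,q},\qquad \Psi(q)=\mathbb E_q\log L_{C,q}(\omega),\qquad R(q)=\mathbb E_q\,g_{C,q}(\omega)^\top g_{C,q}(\omega).
$$

The two channels are coupled by the recursion

$$
r_0=0,\qquad q_t=Q(r_t),\qquad r_{t+1}=\alpha R(q_t). \tag{3}
$$

The maps $Q$ and $R$ are continuous and nondecreasing (Appendix A). Hence $q_t$ increases to the least fixed point $q_\infty$ of $q\mapsto Q(\alpha R(q))$.

**Definition 3.** The model is *nondegenerate* at $\alpha$ if $r_t\succ0$ for some $t$.

Section 3 verifies this condition for known and for wholly unknown targets.

### 2.4 Bayesian Causal Discovery by Message Passing

Let $\gamma_t$ be $g_{C,q_t}$ multiplied by a smooth cutoff, whose radius tends to infinity slowly enough with $n$. Starting from $Y^0=0$ and $G^{-1}=0$, iterate

$$
\begin{aligned}
M^t&=\hat\theta_{r_t}(Y^t), & \Omega^t&=\mathbf XM^t/\sqrt n-G^{t-1}J_t^\top,\\
G^t&=\gamma_t(\Omega^t), & Y^{t+1}&=\mathbf X^\top G^t/\sqrt n-M^t\tilde J_t^{\top}.
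\end{aligned}\tag{4}
$$

Here $\hat\theta$ acts on each node and $\gamma_t$ acts on each experiment. The correction matrices are
$$J_t=\frac1n\sum_i\frac{\partial\hat\theta_{r_t}}{\partial y}(Y_i^t),\qquad \tilde J_t=\frac1n\sum_{\mu,l}\frac{\partial(\gamma_t)_l}{\partial\omega_l}(\Omega^t_\mu).$$

The algorithm reports $\bigotimes_i\pi_{r_t,Y_i^t}$ for the weights. For $W_\mu$ it reports the posterior in the experiment channel at $q_t$, evaluated at $(C_\mu,\Omega^t_\mu)$. An iteration costs $O(Nkn)$ arithmetic operations and $O(n+N)$ evaluations of fixed-dimensional integrals.

### 2.5 Exact Asymptotics

Define
$$\psi^*(q)=\sup_{r\succeq0}\{r\bullet q-\psi(r)\},\qquad \mathcal F_\alpha(q)=\alpha\Psi(q)-\psi^*(q).$$

**Theorem 1 (Information about the graph).** For every $\alpha$, the function $\mathcal F_\alpha$ has a greatest maximizer $q^*$ on $\mathcal Q$. With $r^*=\alpha R(q^*)$, it satisfies $q^*=Q(r^*)$. Moreover,
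$$\tfrac1nI(\Theta;\mathcal D)\longrightarrow\alpha\Psi(\rho)-\mathcal F_\alpha(q^*).$$

The idea is that adding one experiment produces a Hamilton–Jacobi equation, whose relevant solution we identify. The proof is in Appendices B and C.

Let $e$ be a potential edge: node to factor, factor to node, node to node in the half-square graph, or intervention to factor. Write $\chi_e$ for its indicator and $P_e=\mathbb E[\chi_e\mid\mathcal D]$. Let $P_e^*$ be the corresponding posterior probability in independent node channels at $r^*$, or in the experiment channel at $q^*$.

Call $\alpha$ *exceptional* if the convex function $\alpha\mapsto\max\mathcal F_\alpha$ is not differentiable there. There are at most countably many exceptional values.

**Theorem 2 (Posterior and optimal error).**

(a) For every $\alpha$, every estimator of $\chi_e$ has asymptotic error probability at least $\mathbb E\min(P_e^*,1-P_e^*)$. Its asymptotic mean squared error is at least $\mathbb E P_e^*(1-P_e^*)$.

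(b) Suppose that the model is nondegenerate at $\alpha$ and that $\alpha$ is not exceptional. Then $P_e$ converges in law to $P_e^*$, so both bounds are attained. For each fixed $p$, there are statistics $y_1,\dots,y_p$ such that the pairs $(\theta_i,y_i)$ converge in law to independent node channels at $r^*$, and
$$\mathbb E\,\mathrm{TV}\Big(\mathbb P\big((\theta_1,\dots,\theta_p)\in\cdot\mid\mathcal D\big),\ \bigotimes_{i\le p}\pi_{r^*,y_i}\Big)\to0.$$

Summing over adjacency entries gives the optimal expected structural Hamming distance. For example, for the half-square graph it is
$$n^2\,\mathbb E\min(P^*_{1\to2},1-P^*_{1\to2})+o(n^2).$$
Since $\pi_{r,y}$ is equivalent to $\pi$, this constant is positive at every finite $\alpha$ unless the prior already decides the edge.

We first prove the theorem with a little side information about each node, and then show that the side information is redundant. See Appendix E.

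**Theorem 3 (The exact posterior in linear time).** Let $\hat P_e^t$ be the edge probability reported by (4).

(a) For every $\alpha$ and $t$, any fixed number of pairs $(\theta_i,Y_i^t)$ converge in law to independent node channels at $r_t$. Also $(W_\mu,C_\mu,\Omega_\mu^t)$ converges in law to the experiment channel at $q_t$. Thus the output is asymptotically calibrated.

(b) If $q_\infty=q^*$, then for every potential edge,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E(\hat P^t_e-P_e)^2=0.$$

(c) If the model is nondegenerate at some ratio, there is a finite $\alpha_0$ such that $q_\infty=q^*$ for all $\alpha\ge\alpha_0$.

For $\alpha\ge\alpha_0$, any fixed accuracy is therefore reached in a number of passes over the data that does not grow with $n$. See Appendices D and E.

Theorem 2 shows that any fixed set of nodes is asymptotically independent under the posterior. One might expect the ELBO over product distributions to find the right marginals. The next theorem shows that it does not.

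**Theorem 4 (Error of the mean-field ELBO).** Assume the hypotheses of Theorem 2(b), known targets and affine mechanisms. Suppose $\pi$ has atoms at $0$ and $\pm\theta^\circ$, where $\theta^\circ=(u^\circ,0)\neq0$. Fix $\beta\in(0,1]$. Let $\nu=\bigotimes_i\nu_i$ be any coordinate-wise maximizer of
$$\mathbb E_\nu\log p(\mathcal D\mid\Theta)-\beta\,\mathrm{KL}(\nu\,\|\,\pi^{\otimes n}).$$
Then
$$\liminf_n\frac1n\sum_i\mathbb E\,\mathrm{TV}\big(\nu_i,\mathbb P(\theta_i\in\cdot\mid\mathcal D)\big)>0.$$

Along $\theta^\circ$, the ELBO uses the precision $\alpha R(\rho)/\beta$. Even at $\beta=1$, this is the value that would apply if all other nodes were known exactly. The correct precision $\alpha R(q^*)$ is strictly smaller. See Appendix F.

## 3 Examples

Let $\Lambda=\rho^{-1}\mathbb E[S_1S_1^\top]\rho^{-1}-\rho^{-1}$. Gaussian integration by parts in (2) gives

$$
\Lambda=\begin{pmatrix}0&B^\top\\ B&\mathbb E ZZ^\top\end{pmatrix},\qquad B=\mathbb E\frac{\partial Z}{\partial(\zeta_1,\dots,\zeta_m)}. \tag{5}
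$$

The matrix $B$ is lower triangular, with diagonal entries $\mathbb E h'_{j,W_j}(S_{1j})$.

**Proposition 5.** Suppose the vectors $\bar z_c=(0,\mathbb E[Z\mid C=c])$, together with their images under powers of $\Lambda\rho$, span $\mathbb R^d$. Then the model is nondegenerate at every $\alpha$.

The proof is in Appendix F.

**Informative labels.** Suppose the means $\mathbb E[Z\mid C=c]$ span $\mathbb R^m$ and the diagonal of $B$ has no zero. The first block of $\Lambda\rho(0,b)$ is $B^\top\rho_{vv}b$, so Proposition 5 applies. For instance, this covers every admissible $\pi$ with linear mechanisms of nonzero slope and a known shift intervention on each single factor.

**Wholly unknown targets.** Let $C$ be constant, let the $W_j$ be independent, and let $\rho$ be diagonal. Take $h_{j,w}(a)=\lambda_ja+\delta_jw$ with $\delta_j\mathbb EW_j\neq0$. The term $\bar z\bar z^\top$ in $\Lambda$ does not affect the span in Proposition 5. After it is removed, $\Lambda\rho$ splits into $m$ blocks of size two. If $\lambda_j\ne0$, the component of $\bar z$ in block $j$ is a cyclic vector for that block. For almost every $(\lambda_j)$ the blocks have disjoint spectra, and the proposition applies.

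**A closed form.** Take affine mechanisms and known shift interventions. Let $\Lambda_0$ be (5) with $\operatorname{Cov}(Z\mid W)$ in place of $\mathbb EZZ^\top$. The formula for a Gaussian relative entropy gives
$$\Psi(q)=\tfrac k2\big[\mathbb E\,\bar z_W\cdot q\bar z_W+\operatorname{tr}(\Lambda_0q)-\log\det(I+\Lambda_0q)\big].$$
If $B\ne0$, then $\Lambda_0$ is indefinite and $\Psi$ is not convex.

## 4 Conclusion

With proportionally many samples, the posterior edge probabilities of an extended factor graph are governed by one $2m\times2m$ matrix. That matrix gives the optimal recovery error. Above a constant sample ratio, message passing computes the probabilities in linear time, while the mean-field ELBO can remain biased.

The results have limitations. They are asymptotic, with $m$ fixed and with known priors and mechanisms. Nodes respond linearly to factors and have Gaussian noise. Theorem 2(b) does not cover degenerate models, such as those with an exact sign symmetry. We make no claim about computational hardness when $q_\infty\neq q^*$.

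## Appendix A. The Likelihood and the Two Channels

Below, $K$ and $\kappa$ are positive constants independent of $n$, which may change from line to line. Put $\rho_n=\Theta^\top\Theta/n$ and $\Gamma=V^\top V/n$. Under the reference expectation $\mathbb E_0$, the label of an experiment has its prior law and its matrix $x$ is standard Gaussian.

**Lemma A.1.** Given $\Theta$ and $C=c$, an experiment has density $L_c(x\Theta/\sqrt n;\Gamma)$ with respect to the standard Gaussian law. The following hold uniformly in $\Theta$.

1. We have $|\log L_c|\le K(1+|s|^2)$ and $|\nabla_s\log L_c|\le K(1+|s|)$. All derivatives of $\log L_c$ in $(s,\Gamma)$ have polynomial growth.
2. For any $n\times d$ matrix $M$ with bounded entries, $xM/\sqrt n$ is sub-Gaussian.
3. For some $\delta>0$, $\mathbb E_0L^{1+\delta}\le K$.

*Proof.* Fix $w$ and $\eta$. For one cell, the map $x\mapsto\varepsilon=x-Vz/\sqrt n$ is triangular in a causal order, with unit diagonal. With $\varphi$ the standard Gaussian density, the cell therefore has density
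$$\mathbb E_\eta\varphi(x-Vz/\sqrt n)=\varphi(x)\,\ell_w(\Theta^\top x/\sqrt n;\Gamma).$$
Integrating over $\eta$ shows that $\log\ell_w$ is a quadratic polynomial in $(b,h(a))$, with coefficients smooth in $\Gamma$. This gives item 1.

The vector $s=\Theta^\top x/\sqrt n$ solves (2) with $\rho_n$ in place of $\rho$ and with $\zeta=\Theta^\top\varepsilon/\sqrt n$. Solving recursively gives

$$|s|+|Z|\le K(1+|\zeta|+|\eta|).\tag{6}$$

Item 2 follows from (1) and (6). Item 3 follows from $\mathbb E_0L^{1+\delta}=\mathbb EL^\delta$ and items 1 and 2. ∎

The same change of variables shows that, given $C=c$, the matrix $S$ has density $L_c$ with respect to $N(0,\rho)^{\otimes k}$. The experiment channel is thus obtained by taking $\omega,\omega'$ with independent $N(0,q)$ and $N(0,\rho-q)$ rows, putting $S=\omega+\omega'$, and tilting by $L_C(S)$. In particular,

$$g_{C,q}(\omega)=\mathbb E_q[\nabla\log L_C(S)\mid C,\omega].\tag{7}$$

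**Lemma A.2.** The function $\log L_{c,q}(\omega)$ and its $\omega$-derivatives are jointly continuous in $(q,\omega)$. They have polynomial growth in $\omega$, uniformly over $\mathcal Q$. Moreover $\nabla\Psi=R$, and $R$ is Lipschitz and nondecreasing.

*Proof.* By (6), the Lebesgue density of $S$ is at most $Ke^{-\kappa|s|^2}$. Writing $\omega'=\xi(\rho-q)^{1/2}$, we obtain
$$L_c(\omega+\omega')\le K\exp\big(K|\omega|^2+(\tfrac12-\kappa)|\xi|^2\big).$$
Jensen's inequality gives $L_{c,q}(\omega)\ge e^{-K(1+|\omega|^2)}$. So the tilted law of $\xi$ satisfies $\mathbb Ee^{\kappa|\xi|^2/2}\le e^{K(1+|\omega|^2)}$, and its moments grow polynomially in $\omega$. Differentiation under the integral and dominated convergence give the first two claims. They also give continuity of $\Psi$ and $R$.

Now let $0\prec q\prec\rho$, so that $\omega$ has a smooth density with Gaussian tails. Fix a symmetric direction $a$ and put $\mathbf a=I_k\otimes a$. In this direction, the density of $N(0,q)^{\otimes k}$ solves the forward heat equation and $L_{c,q}$ solves the backward one. For $F$ with derivatives of polynomial growth, integration by parts gives
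$$\partial_a\mathbb E_qF=\mathbb E_q\mathcal AF,\qquad \mathcal AF=\partial_aF+\tfrac12\operatorname{tr}(\mathbf a\nabla^2F)+g\cdot\mathbf a\nabla F.$$
The backward equation gives $\mathcal A\log L_{c,q}=\frac12g\cdot\mathbf ag$ and $\mathcal Ag=0$. Hence
$$\partial_a\Psi=a\bullet R,\qquad \partial_a\operatorname{tr}(a'R)=\mathbb E_q\operatorname{tr}(\mathbf a\,\nabla g\,\mathbf a'\,\nabla g).$$
The last expression is bounded by $K|a||a'|$, and it is nonnegative when $a,a'\succeq0$. The conclusions extend to all of $\mathcal Q$ by continuity. ∎

We also use the standard identities for a Gaussian channel with any bounded prior (Payaró and Palomar, 2009):

$$\nabla\psi=Q,\qquad \partial_aQ=\mathbb E[\operatorname{Cov}(\theta\mid y)\,a\operatorname{Cov}(\theta\mid y)].\tag{8}$$

Thus $\psi$ is convex, and $Q$ is Lipschitz, nondecreasing and $\mathcal Q$-valued. For $r\succ0$ we have $\mathbb E|\operatorname{Cov}(\theta\mid y)|^2\le\mathbb E|\theta-r^{-1}y|^4$, so

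$$|\partial_aQ(r)|\le K|a|/\lambda_{\min}(r)^2.\tag{9}$$

## Appendix B. Adding Experiments and Nodes

Give each node the side information $\bar y_i=r\theta_i+r^{1/2}\xi_i$. The original problem has $r=0$. We also allow systems with $n-O(1)$ nodes, keeping the scaling $n^{-1/2}$. This changes none of the arguments in Appendices A–E. Define

$$
\mathcal Z=\int\prod_\mu L_{C_\mu}\big(x_\mu\Theta/\sqrt n;\Gamma(\Theta)\big)\prod_ie^{\bar y_i\cdot\theta_i-\theta_i\cdot r\theta_i/2}\,\pi(d\theta_i),\qquad F_n(N,r)=\tfrac1n\mathbb E\log\mathcal Z.
$$

Let $\langle\cdot\rangle$ denote the posterior average. Put $\hat q=\langle\Theta\rangle^\top\langle\Theta\rangle/n$, and let $\operatorname{Cov}$ be the posterior covariance of all entries of $\Theta$.

Apply (8), taking the posterior given the experiments as the prior. It shows that $F_n(N,\cdot)$ is convex, with nondecreasing gradient $\mathbb E\hat q\in\mathcal Q$, and that

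$$\frac{d}{d\epsilon}\mathbb E\operatorname{tr}\hat q(r+\epsilon I)=\frac1n\mathbb E|\operatorname{Cov}(r+\epsilon I)|^2.\tag{10}$$

Given the current observations, a new experiment has density $\langle L\rangle$. Therefore

$$\Delta_n(N,r):=n\big(F_n(N+1,r)-F_n(N,r)\big)=\mathbb E\,\mathbb E_0\big[\langle L\rangle\log\langle L\rangle\big]\in[0,K].$$

By Jensen's inequality, $\Delta_n$ is nondecreasing in $N$.

**Lemma B.1.** If $N=O(n)$, then $\mathbb E|\log\mathcal Z-\mathbb E\log\mathcal Z|=o(n)$.

*Proof.* Given $(\Theta,\xi)$, the experiments are independent. Removing one changes $\log\mathcal Z$ by a quantity with second moment $\mathbb E\,\mathbb E_0[\langle L\rangle\log^2\langle L\rangle]\le K$. By the Efron–Stein inequality, the experiments contribute variance $O(n)$. Since $\log\mathcal Z$ is $K\sqrt n$-Lipschitz in $\xi$, the Gaussian Poincaré inequality gives the same bound for $\xi$.

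It remains to control $\mathbb E[\log\mathcal Z\mid\Theta]$. Generate $\mathbf X,\mathbf X'$ from $\Theta,\Theta'$ with common noises, targets and labels. Put $\delta=|\Theta-\Theta'|/\sqrt n$. The triangular recursion gives $\mathbb E|Z-Z'|^2\le K\delta^2$ in each cell, so $\mathbb E|\mathbf X-\mathbf X'|^2\le Kn\delta^2$. Also $\mathbb E\|\mathbf X\|_{\rm op}^2\le Kn$.

By Lemma A.1, the logarithm of the integrand of $\mathcal Z$ changes everywhere by at most
$$K\big(\sqrt n+\|\mathbf X\|_{\rm op}+\|\mathbf X'\|_{\rm op}\big)|\mathbf X-\mathbf X'|+Kn\delta.$$
So $\mathbb E[\log\mathcal Z\mid\Theta]$ changes by at most $Kn\delta$. This function is invariant under row permutations. Two independent draws of $\Theta$ can be matched by a permutation so that $\mathbb E\delta\to0$. ∎

We say that a sequence of systems has *overlap $q$* if $\hat q\to q$ in probability and $\mathbb E|\operatorname{Cov}|=o(n)$. For independent posterior samples $\Theta^1,\Theta^2$, the conditional variance of each entry of $\Theta^{1\top}\Theta^2/n$ is at most $K|\operatorname{Cov}|/n$. Overlap $q$ therefore implies $\Theta^{1\top}\Theta^2/n\to q$ in probability.

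**Lemma B.2.** Suppose $N_n=O(n)$ and $F_n(N_n,\cdot)\to f$, where $f$ is differentiable at $r\succ0$. Then the systems at $r$ have overlap $q=\nabla f(r)$.

*Proof.* Convexity gives $\mathbb E\hat q(r_n)\to q$ whenever $r_n\to r$.

For $a\succeq0$, pass from $r$ to $r+\epsilon a$ by adding an independent Gaussian observation. Conditionally on the old observations, the expected increase in $\log\mathcal Z$ is convex in $\epsilon$, with initial slope $n\,a\bullet\hat q$. Lemma B.1 gives
$$a\bullet\hat q\le\frac{f(r+\epsilon a)-f(r)}{\epsilon}+o_{L^1}(1).$$
Thus $\mathbb E(a\bullet\hat q-a\bullet q)_+\to0$. Since the means converge, $\hat q\to q$ in probability.

By (10), there is $\epsilon_n\le n^{-1/2}$ with $\mathbb E|\operatorname{Cov}(r+\epsilon_nI)|^2\le Kn^{3/2}$. The matrix $\operatorname{Cov}(r)$ is the conditional mean of $\operatorname{Cov}(r+\epsilon_nI)$ plus a positive semidefinite matrix. The latter has expected trace
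$$n\,\mathbb E\operatorname{tr}[\hat q(r+\epsilon_nI)-\hat q(r)]=o(n).\qquad∎$$

**Lemma B.3 (Adding experiments).** Suppose the systems have overlap $q$. Then $\Delta_n\to\Psi(q)$.

Add a fixed number of experiments, and take finitely many continuous functions of $\Gamma$ and their triples $(W_\mu,C_\mu,x_\mu\Theta/\sqrt n)$, with polynomial growth. The new posterior means of these functions converge jointly in law, with all moments. The limits are their conditional means in independent experiment channels at $q$, with $\Gamma=\rho_{vv}$.

*Proof.* First draw the new matrices $x$ from the reference law. Consider averages $\langle\phi(x\Theta/\sqrt n,\Gamma)\rangle$ with $\phi$ bounded and continuous. Any joint moment of such averages is the mean of a bounded continuous function of the normalized Gram matrix of finitely many posterior samples.

The diagonal blocks of this matrix tend to $\rho$, because each sample has the prior as its marginal law. The off-diagonal blocks tend to $q$. Hence the averages converge jointly in law to $\mathbb E_{\omega'}\phi(\omega+\omega',\rho_{vv})$.

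By Lemma A.1(3) and truncation, this also holds when $\phi$ is a function of polynomial growth times the new likelihood, with or without conditioning on the targets. The new posterior means are ratios of such averages, and the denominator has a positive limit. That denominator is also the density of the true law of $x$, and it is bounded in $L^{1+\delta}$. This proves the convergence in law and the limit of $\Delta_n$. Jensen's inequality and Lemma A.1(2) bound all moments. ∎

**Lemma B.4 (Adding nodes).** Suppose the systems with $n-p$ nodes and $N-2$ experiments have overlap $q$. Then the conclusion of Theorem 2(b) about $\theta_1,\dots,\theta_p$ holds in the full system with side information, with $r+\alpha R(q)$ in place of $r^*$.

*Proof.* In the system with $n-p$ nodes and $N$ experiments, let $\Xi\in\mathbb R^{Nk\times d}$ have blocks $\nabla_s\log L_{C_\mu}(x_\mu\Theta/\sqrt n;\Gamma)$. Let $\Xi^1,\Xi^2$ be its values at two independent posterior samples.

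Up to $O(1/n)$, the first two moments of $\Xi^{1\top}\Xi^2/n$ involve only two experiments, by exchangeability. Lemma B.3 and (7) show that each entry has mean tending to the corresponding entry of $\alpha R(q)$, and second moment tending to its square. Thus $\Xi^{1\top}\Xi^2/n\to\alpha R(q)$ in $L^2$. Averaging over one or both samples gives

$$\langle\Xi\rangle^\top\langle\Xi\rangle/n\to\alpha R(q),\qquad (\Xi^1-\langle\Xi\rangle)^\top(\Xi^2-\langle\Xi\rangle)/n\to0.\tag{11}$$

*First approximation.* Generate the smaller system. Then draw $\theta_1,\dots,\theta_p$ independently, and append the columns $\mathbf X_i=\Xi\theta_i/\sqrt n+N(0,I)$.

For one experiment, let $\mathcal E$ be the log-likelihood ratio of the true model to this one, given all weights. In the Taylor expansion of $\log L$, the first-order term in the new columns cancels. So $|\mathcal E|$ is at most $n^{-1}$ times a polynomial in variables whose moments are bounded under both laws. The relative entropy is
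$$\mathbb E(e^{-\mathcal E}-1+\mathcal E)\le\tfrac12\mathbb E\big[\mathcal E^2(1+e^{-\mathcal E})\big]\le K/n^2.$$
Summed over the experiments, it tends to zero.

*Second approximation.* Replace $\Xi$ by $\langle\Xi\rangle$ in the new columns. Condition on the observations of the smaller system and on $\theta_1,\dots,\theta_p$. The replacement removes the random Gaussian mean shift $D=((\Xi-\langle\Xi\rangle)\theta_i/\sqrt n)_{i\le p}$.

We have $\mathbb E|D|^2\le K$, and $D^1\cdot D^2\to0$ by (11). The part of the mixture with $|D|>b$ has expected mass at most $K/b^2$. The likelihood ratio of the remaining part has variance
$$\big\langle 1_{\{|D^1|,|D^2|\le b\}}(e^{D^1\cdot D^2}-1)\big\rangle\to0.$$
Letting $b\to\infty$ shows that the replacement costs $o(1)$ in total variation.

In the resulting model, the statistics $y_i=\bar y_i+\langle\Xi\rangle^\top\mathbf X_i/\sqrt n$ are sufficient given the smaller system. They form conditionally independent node channels at $r+\langle\Xi\rangle^\top\langle\Xi\rangle/n$. Now use (11). Joint laws that are close in total variation have posteriors that are close in expected total variation. ∎

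## Appendix C. Proof of Theorem 1

Interpolate $F_n$ linearly in $t=N/n$. These functions are uniformly Lipschitz. Let $f$ be a locally uniform subsequential limit. It is convex in $r$, with gradients in $\mathcal Q$.

For almost every $r$, Lemmas B.2 and B.3 apply at almost every $t$. Summing the increments $\Delta_n$ and using dominated convergence gives

$$\partial_tf=\Psi(\nabla f)\quad\text{a.e.},\qquad f(0,\cdot)=\psi.\tag{12}$$

For real $t$ and symmetric $r$, define
$$H_q(t,r)=t\Psi(q)+r\bullet q-\psi^*(q),\qquad H=\max_{q\in\mathcal Q}H_q.$$
The function $H$ is Lipschitz and jointly convex, and $H(0,r)=\psi(r)$ for $r\succeq0$.

**Lemma C.1.** We have $f=H$ for $t\ge0$ and $r\succeq0$.

*Proof.* We use the following fact.

$(*)$ Along a line $r(t)=r(0)-ta$ in the positive definite cone, every Dini derivative of $f(t,r(t))$ lies between the minimum and maximum of $\Psi(q)-a\bullet q$ over $q\in\partial_rf(t,r(t))$.

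Indeed, by Fubini's theorem (12) can be integrated along almost every translate of the line. Gradients at points near $(t,r(t))$ lie near $\partial_rf(t,r(t))$, by convexity in $r$ and continuity. Letting the translation tend to zero proves $(*)$.

*Upper bound.* Let $(e,q)$ be a subgradient of $H$ at $(t,r)$, with $t>0$. Then $q\in\mathcal Q$. The subgradient inequality at the points $(0,r')$ gives
$$\psi^*(q)\le te+r\bullet q-H(t,r).$$
Since $H\ge H_q$, it follows that $e\ge\Psi(q)$.

Let $\tilde H$ be the Moreau envelope of $H$ with parameter $\varsigma$. It is $C^1$ and within $K\varsigma$ of $H$. Its gradient at any point is a subgradient of $H$ at a point within distance $K\varsigma$. Hence $\partial_t\tilde H\ge\Psi(\nabla\tilde H)$ for $t>K\varsigma$.

On $[K\varsigma,T]\times\{r\succ0\}$ the difference $f-\tilde H$ is bounded. Therefore
$$f-\tilde H-\epsilon t-\delta(\operatorname{tr}r-\log\det r)$$
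attains its maximum. Suppose it does so at a time $t>K\varsigma$. There the convex function $f(t,\cdot)$ is touched from above by a $C^1$ function, so it is differentiable. Its gradient $q'$ satisfies $q'\preceq q''+2\delta I$, where $q''=\nabla\tilde H$. Comparing left time derivatives and using $(*)$ gives
$$\Psi(q')\ge\Psi(q'')+\epsilon.$$

On the other hand, put $\delta'=2\delta/\lambda_{\min}(\rho)$. Then $q'/(1+\delta')\preceq(q''+\delta'\rho)/(1+\delta')$, and both sides lie in $\mathcal Q$. Since $\Psi$ is Lipschitz and nondecreasing, $\Psi(q')\le\Psi(q'')+K\delta$. This is a contradiction for small $\delta$.

The maximum is thus attained at $t=K\varsigma$, where it is at most $O(\varsigma)$. Letting $\delta$, $\epsilon$ and $\varsigma$ tend to zero in this order gives $f\le H$.

*Lower bound.* Fix $T>0$ and $r\succ0$, and let $q$ attain $H(T,r)$. Put $r(t)=r+(T-t)R(q)$. Since $\Psi$ is $C^1$ and $\psi^*$ is convex, $q$ also maximizes $q'\mapsto r(0)\bullet q'-\psi^*(q')$. Hence

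$$q=Q(r+TR(q)),\tag{13}$$

and $H_q(0,\cdot)$ is tangent to $\psi$ at $r(0)$.

Fix $T'<T$ and let $t\le T'$. The point $(t,r(t)+z)$ is a convex combination of $(T,r)$ and $(0,r(0)+z/(1-t/T))$. The convexity of $H$ and the Lipschitz continuity of $Q$ give
$$f(t,r(t)+z)\le H(t,r(t)+z)\le H_q(t,r(t)+z)+K_1|z|^2$$
for all $z$ in a fixed neighborhood of zero.

Let $D(t)=(H_q-f)(t,r(t))\ge0$. Every $q'\in\partial_rf(t,r(t))$ then satisfies
$$z\bullet(q'-q)\le D(t)+K_1|z|^2.$$
After enlarging $K_1$, we may take $z=(q'-q)/(4K_1)$. This gives $|q'-q|^2\le16K_1D(t)$. By $(*)$ and the Lipschitz continuity of $R$, for almost every $t$,
$$D'(t)\le\max_{q'}\big\{\Psi(q)-\Psi(q')+R(q)\bullet(q'-q)\big\}\le KD(t).$$
Since $D(0)=0$, Gronwall's inequality gives $D=0$ on $[0,T']$. Let $T'\uparrow T$, and extend to singular $r$ by continuity. ∎

It follows that $F_n\to H$ along the full sequence. At $r=0$,
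$$I(\Theta;\mathcal D)=N\,\mathbb E\log L_C(x\Theta/\sqrt n;\Gamma)-\mathbb E\log\mathcal Z.$$
The first expectation tends to $\Psi(\rho)$, which proves the information formula.

Call $r\succ0$ *regular* if $H(\alpha,\cdot)$ is differentiable at $r$. Regular points are dense. At such a point the gradient $q(r)$ is the unique maximizer in $H(\alpha,r)$. It equals $\lim\mathbb E\hat q$, so it is nondecreasing in $r$.

Every regular point dominates all regular points close enough to zero. Hence $q(r)$ has a limit $q^*$ as $r\to0$. This limit maximizes $\mathcal F_\alpha$ by upper semicontinuity, and it is a fixed point by (13).

Any other maximizer $q$ is a subgradient of $H(\alpha,\cdot)$ at zero, so $r\bullet(q(r)-q)\ge0$. Let $r\to0$ with $r/|r|$ tending to an arbitrary positive semidefinite direction. This gives $q\preceq q^*$. ∎

## Appendix D. Proof of Theorem 3(a) and (c)

We use the state evolution theorem of Gerbelot and Berthier (2023, Theorem 1 and its matrix-valued extension). For $k=1$, see also Javanmard and Montanari (2013).

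> Let $A\in\mathbb R^{Nk\times n}$ have i.i.d. $N(0,1/n)$ entries. Give the nodes and the experiments i.i.d. marks, with finite moments and independent of $A$. Let $\phi_t$ act on a node and its mark, and let $\tilde\gamma_t$ act on an experiment and its mark, both being Lipschitz. Starting from $\tilde Y^0=0$ and $\tilde\gamma_{-1}=0$, iterate
> $$\tilde\Omega^t=A\phi_t(\tilde Y^t)-\tilde\gamma_{t-1}(\tilde\Omega^{t-1})J_t^\top,\qquad \tilde Y^{t+1}=A^\top\tilde\gamma_t(\tilde\Omega^t)-\phi_t(\tilde Y^t)\tilde J_t^\top,$$
> with averaged Jacobians as in Section 2.4. Then empirical averages of pseudo-Lipschitz functions of order two converge in probability. In the limit, the rows of $\tilde\Omega^t$ are i.i.d. $N(0,\mathbb E\phi_t\phi_t^\top)$ and those of $\tilde Y^{t+1}$ are i.i.d. $N(0,\alpha\mathbb E\tilde\gamma_t^\top\tilde\gamma_t)$, independently of the marks.

*Part (a).* The likelihood ratio depends on $\mathbf X$ only through $\mathbf S=\mathbf X\Theta/\sqrt n$. With probability tending to one, $\rho_n$ is invertible, and we may write
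$$\mathbf X/\sqrt n=\mathbf S\rho_n^{-1}\Theta^\top/n+A\Pi.$$
Here $\Pi$ projects onto the orthogonal complement of the columns of $\Theta$. The matrix $A$ is Gaussian and independent of $\Theta$, $\mathbf S$, the targets and the labels.

Since $\rho_n\to\rho$, the blocks of $\mathbf S$ can be coupled, with mean squared error $o(1)$, to i.i.d. copies of $S$ that are independent of $\Theta$. We use $\theta$ and $(S,W,C)$ as marks.

Fix the cutoff radius for now. Write $\approx$ for equality up to $o_{\mathbb P}(\sqrt n)$ in Frobenius norm. Such errors are preserved by Lipschitz maps and by $A$, whose operator norm is bounded in probability. We show by induction that $Y^t\approx\tilde Y^t+\Theta\tilde r_t^\top$ for deterministic matrices $\tilde r_t$, starting from $\tilde r_0=0$.

With expectations taken in the limit law, put
$$\tilde q_t=\mathbb E\,\theta\,\hat\theta_{r_t}(\tilde y+\tilde r_t\theta)^\top,\qquad \phi_t=\hat\theta_{r_t}(\tilde y+\tilde r_t\theta)-\tilde q_t^\top\rho^{-1}\theta,\qquad \tilde\gamma_t=\gamma_t(\tilde\omega+S\rho^{-1}\tilde q_t).$$
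The averaged Jacobians of the two iterations have the same limits, since they average bounded Lipschitz functions. We have $\Pi M^t\approx\phi_t(\tilde Y^t)$, and hence
$$\Omega^t\approx\tilde\Omega^t+\mathbf S\rho^{-1}\tilde q_t.$$

Next, $A^\top G^t\approx\tilde Y^{t+1}+\phi_t\tilde J_t^\top$. Both terms are asymptotically orthogonal to $\Theta$, so applying $\Pi$ changes them negligibly. Substituting in (4) completes the induction, with
$$\tilde r_{t+1}^\top=\rho^{-1}\big(\alpha\mathbb E[S^\top\tilde\gamma_t]-\tilde q_t\lim\tilde J_t^\top\big)=\alpha\,\mathbb E\big[\nabla\log L_C(S)^\top\tilde\gamma_t\big].$$
The last equality is Gaussian integration by parts in $S$.

Now consider this deterministic recursion without the cutoff. If $(\theta,y)$ is the node channel at $r_t$, then $\tilde q_t=q_t$ and $\mathbb E\phi_t\phi_t^\top=q_t-q_t\rho^{-1}q_t$. So $\omega$ follows the experiment channel at $q_t$. By (7), both $\tilde r_{t+1}$ and the next noise covariance equal $\alpha R(q_t)=r_{t+1}$.

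By dominated convergence, the recursion with cutoff tends to this one as the radius grows. A diagonal argument allows the radius to grow slowly with $n$. Finally, exchangeability turns convergence of the empirical laws into the stated convergence in law. ∎

*Part (c).* Suppose $R(q_t)\succeq\kappa I$ at the ratio $\alpha_1$. By monotonicity, every fixed point $q$ at a ratio $\alpha\ge\alpha_1$ satisfies $\alpha R(q)\succeq\alpha\kappa I$. For two fixed points, (9) and Lemma A.2 give
$$|q-q'|\le K(\alpha\kappa)^{-2}\,\alpha\,|q-q'|.$$
For large $\alpha$ the fixed point is therefore unique, and $q_\infty=q^*$. ∎

## Appendix E. Proof of Theorem 2 and Theorem 3(b)

*Theorem 2(a).* Add side information at a regular point $r$. Lemma B.2 gives overlap $q(r)$, also after deleting boundedly many nodes and experiments. By Lemmas B.3 and B.4, the Bayes risks converge to those of the channels at $q(r)$ and $r+\alpha R(q(r))$.

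Side information cannot increase a Bayes risk. The channel risks are continuous in their parameters, because the channel posteriors are jointly continuous in parameter and observation. Letting $r\to0$ proves the claim. ∎

*Theorem 2(b).* By Lemmas B.3 and B.4, it suffices to show that the systems without side information have overlap $q^*$. The argument below also applies after boundedly many deletions.

The function $F_n(\cdot,0)$ is convex and $\alpha$ is not exceptional, so $\Delta_n(N,0)\to\Psi(q^*)$. Fix a regular $r$. Let $\mathbf P$ be the joint law of $\mathcal D$, $\bar y$ and one new experiment $(C,x)$. Let $\mathbf P'$ be the law in which the new experiment is instead generated from $\Theta'$, an independent draw from the posterior given $\mathcal D$ alone. Then

$$\mathrm{KL}(\mathbf P\|\mathbf P')=\Delta_n(N,r)-\Delta_n(N,0)\to\Psi(q(r))-\Psi(q^*).\tag{14}$$

Let $D=\mathbb E[\Theta\mid\mathcal D,\bar y]-\mathbb E[\Theta\mid\mathcal D]$. We construct a statistic that distinguishes the two laws unless $D$ is small.

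Choose $t$ with $R(q_t)\succ0$, and let $M=M^t$ be the iterate in (4). It has bounded entries and depends only on $\mathcal D$. By Appendix D, both $M^\top M/n$ and $\Theta^\top M/n$ tend to $q_t$ in $L^1$. The same holds with $\Theta'$ in place of $\Theta$. Taking conditional expectations also gives $D^\top M/n\to0$ in $L^1$.

Consider
$$T=g_{C,q_t}(xM/\sqrt n)\cdot(xD/\sqrt n).$$
By Lemmas A.1 and A.2, its second moment is bounded under both laws. Gaussian integration by parts in $x$ gives
$$\mathbb E[T\mid\Theta,M,D]=\operatorname{tr}\Big(\mathbb E[g^\top\nabla\log L\mid\Theta,M]\;\Theta^\top D/n\Big)+O(|M^\top D|/n).$$
The inner expectation is a bounded continuous function of the normalized Gram matrix of $(\Theta,M)$. By (7), it tends to $R(q_t)$.

Now $\mathbb E\,\Theta^\top D=\mathbb E\,D^\top D$, whereas $\mathbb E\,\Theta'^\top D=0$. Therefore
$$\mathbb E_{\mathbf P}T-\mathbb E_{\mathbf P'}T=\tfrac1n\mathbb E\operatorname{tr}\big(R(q_t)D^\top D\big)+o(1).$$
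By Cauchy–Schwarz, the left side is at most $K$ times the Hellinger distance, and hence at most $K\,\mathrm{KL}(\mathbf P\|\mathbf P')^{1/2}$. With (14), this gives
$$\limsup_n\tfrac1n\mathbb E|D|^2\le K\big(\Psi(q(r))-\Psi(q^*)\big)^{1/2},$$
where $K$ does not depend on $r$. Finally,
$$|\hat q(0)-\hat q(r)|\le K|D|/\sqrt n,\qquad \mathbb E|\operatorname{Cov}(0)|\le\mathbb E|\operatorname{Cov}(r)|+\mathbb E|D|^2.$$
Letting $n\to\infty$ and then $r\to0$ proves overlap $q^*$. ∎

*Theorem 3(b).* Since $\hat P_e^t$ is a function of $\mathcal D$,
$$\mathbb E(\hat P^t_e-P_e)^2=\mathbb E(\chi_e-\hat P_e^t)^2-\mathbb E(\chi_e-P_e)^2.$$
By Theorem 3(a), the first term on the right converges to the channel risk at $r_t$ or $q_t$. The discontinuity of $\chi_e$ causes no difficulty: the law of the weights is fixed, so $\chi_e$ can be approximated in $L^2$ by continuous functions.

By Theorem 2(a), the second term is asymptotically at least the channel risk at $r^*$ or $q^*$. If $q_\infty=q^*$, the two risks agree as $t\to\infty$. ∎

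## Appendix F. Proof of Theorem 4 and Proposition 5

*Theorem 4.* For a law with positive density $\phi$ with respect to $\pi$, define its curvature as
$$2\log\phi(0)-\log\phi(\theta^\circ)-\log\phi(-\theta^\circ).$$
The curvature of $\pi_{r^*,y}$ is $\alpha\,\theta^\circ\cdot R(q^*)\theta^\circ$ for every $y$.

Suppose the average distance in the theorem tends to zero along a subsequence, and choose $i$ uniformly at random. By Theorem 2(b), the masses of $\nu_i$ at the three atoms converge in law to those of $\pi_{r^*,y}$, which are positive. So the curvature of $\nu_i$ converges in probability to $\alpha\,\theta^\circ\cdot R(q^*)\theta^\circ$. Also $\Gamma\to\rho_{vv}$ under $\nu$, because its $\nu$-mean is close to its posterior mean and its $\nu$-variance is $O(1/n)$.

Coordinate-wise optimality gives
$$\nu_i(d\theta_i)\propto\exp\big(\beta^{-1}\mathbb E_{\nu_{-i}}\log p(\mathcal D\mid\Theta)\big)\,\pi(d\theta_i).$$
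With affine mechanisms, $\log\ell_w$ is quadratic in $s$. Moving $\theta_i$ along $\theta^\circ$ does not change $\Gamma$. The curvature of $\nu_i$ is therefore
$$-\frac1{\beta n}\sum_{\mu,l}x_{\mu li}^2\;\mathbb E_{\nu_{-i}}\,\theta^\circ\cdot\nabla_s^2\log\ell_{W_\mu}\,\theta^\circ\ \longrightarrow\ -\frac{\alpha k}\beta\,\mathbb E\,\theta^\circ\cdot\nabla^2\log\ell_W\,\theta^\circ.$$
Gaussian integration by parts gives $\mathbb E\nabla^2\log\ell_W=\Lambda-R(\rho)/k$. By (5), $\theta^\circ\cdot\Lambda\theta^\circ=0$. So the limit equals $(\alpha/\beta)\,\theta^\circ\cdot R(\rho)\theta^\circ$, which is positive by nondegeneracy.

In particular, for some $w$ of positive probability, $\theta^\circ\cdot\nabla\log\ell_w$ is a nonconstant affine function. The prior lies in no affine hyperplane, because it has an atom at zero and $\rho\succ0$. Hence $\rho-q^*=\mathbb E\operatorname{Cov}(\theta\mid y)\succ0$, and $S$ has a positive density given $(C,\omega)$. Jensen's inequality in (7) is then strict:
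$$\theta^\circ\cdot R(q^*)\theta^\circ<\theta^\circ\cdot R(\rho)\theta^\circ.$$
Since $\beta\le1$, the two limits of the curvature differ. This is a contradiction. ∎

*Proposition 5.* If $R(q)a=0$, the first row $g_1$ of $g_{C,q}(\omega)$ satisfies $a\cdot g_1=0$ almost surely. By (7) and Gaussian integration by parts,
$$0=\mathbb E_q[a\cdot g_1\mid C=c]=a\cdot\bar z_c,\qquad 0=\mathbb E_q[(a\cdot g_1)\,\omega_1]=q\Lambda a.$$
So the range of $R(q)$ contains every $\bar z_c$, and it contains $\Lambda\operatorname{range}(q)$.

Similarly, $Q(r)a=0$ implies $0=\mathbb E[(a\cdot\theta)y]=r\rho a$. So the range of $Q(r)$ contains $\rho\operatorname{range}(r)$.

The ranges of the matrices $r_t$ increase and eventually stabilize. The final range contains the $\bar z_c$ and is invariant under $\Lambda\rho$. It is therefore $\mathbb R^d$. ∎
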